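\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{\bf Partial Variance Reduction in Knowledge Distillation \\ Follows from One Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safaryan, Peste and Alistarh proved that self-distillation keeps the linear rate of stochastic gradient descent (SGD) and shrinks its convergence neighborhood according to the quality of the teacher. They treat strongly quasi-convex and Polyak-\L{}ojasiewicz losses by separate descent arguments, and then estimate the correlation between the stochastic gradients at the teacher and at the optimum. We give a short, self-contained proof that uses one descent argument for both classes and no correlation estimate. The assumptions, step sizes, contraction factor and stated constants are unchanged. The proof also yields an explicit bound for every distillation weight, which a quadratic example matches within a factor of six.
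\end{abstract}

\section{Introduction}

In knowledge distillation~\cite{hinton}, a \emph{student} model is fitted to a mixture of the true labels and the predictions of a \emph{teacher}. Safaryan, Peste and Alistarh~\cite{spa} explained its benefit in terms of optimization. When the two models share an architecture, the teacher's stochastic gradient cancels part of the student's sampling noise, at the price of a bias. Their main result~\cite[Theorems~1 and~2]{spa} quantifies this \emph{partial variance reduction}: with a suitable distillation weight, the factor $\gamma$ in the neighborhood of SGD with step size $\gamma$ improves to $\min(\gamma,\cO(f(\theta)-f^*))$, where $f(\theta)-f^*$ is the teacher's excess loss.

Their proof first derives a descent inequality for each of two function classes. A key lemma then minimizes the resulting error term over the weight, rewrites the minimum through a correlation coefficient and a signal-to-noise ratio, and bounds this expression for teachers near the optimum.

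\subsection{Contributions}
We prove both theorems in full and simplify the argument in two ways. First, we separate the sampling noise from the teacher's error \emph{before} squaring the gradient, which removes the need for the key lemma. Second, we observe that the two settings, including their different step-size restrictions, imply the same inequalities for a suitably scaled potential, so one computation covers both. No result of~\cite{spa} and no external convergence theorem is used.

\subsection{Results Overview}
Let $x^*$ be a minimizer, $\theta$ the teacher and $\lambda$ the distillation weight. With $D_\xi(x)\eqdef\nabla f_\xi(x)-\nabla f_\xi(x^*)$, the distillation gradient on a sample $\xi$ splits as
\begin{equation}\label{eq:split}
\nabla f_\xi(x)-\lambda\nabla f_\xi(\theta)
=\underbrace{(1-\lambda)\nabla f_\xi(x^*)}_{\text{remaining noise}}
\;+\underbrace{D_\xi(x)}_{\text{student's error}}
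-\underbrace{\lambda D_\xi(\theta)}_{\text{teacher's error}}.
\end{equation}
The student's error is absorbed by the progress of the step. What remains is a neighborhood proportional to $(1-\lambda)^2A+\lambda^2B$, where $A$ is the noise term of plain SGD and $B=\cO(f(\theta)-f^*)$. The weight $\lambda=A/(A+B)$ makes this at most $\min(A,B)$, as required.

\section{Related Work}

The closest work is~\cite{spa}, to which the model and the result are due. We know of no other proof of their two theorems. Morad et al.~\cite{morad} work with the same function classes, but their teacher outputs exact or noisy Bayes class probabilities. Das and Sanghavi~\cite{das} find a statistical bias--variance trade-off in the distillation weight under label noise.

Our tools are classical, and the contribution lies in how they are combined. Centering stochastic gradients at $x^*$ is standard for SVRG~\cite{svrg} and for SGD under expected smoothness~\cite{gower}; the case $\lambda=1$, $\theta=x^*$ is SGD-star~\cite{gorbunov}. Xiao et al.~\cite{xiao} analyze an unbiased, weighted version of SVRG, and our second-moment estimate is in the spirit of their noise bound. Handling a bias by Young's inequality is routine; see~\cite{spa} and, for general theories of biased SGD, \cite{ajalloeian,demidovich}. The use of a general smooth potential goes back to Polyak and Tsypkin~\cite{polyak}. Finally, strong quasi-convexity is known to imply quadratic growth~\cite{necoara,hinder}. We include the short proof.

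\section{Knowledge Distillation}

Consider the problem
\[
\min_{x\in\R^d}\bigl\{f(x)\eqdef\E_{\xi\sim\mathcal D}[f_\xi(x)]\bigr\},
\]
where $f_\xi$ is the loss on sample $\xi$. Self-distillation gives weight $1-\lambda$ to the true labels and weight $\lambda$ to the predictions of a fixed teacher $\theta\in\R^d$. In~\cite{spa}, SGD on the resulting loss is modeled by
\begin{equation}\label{eq:iter}
x^{t+1}=x^t-\gamma\bigl(\nabla f_{\xi_t}(x^t)-\lambda\nabla f_{\xi_t}(\theta)\bigr),
\end{equation}
with a fixed starting point $x^0$ and independent samples $\xi_t\sim\mathcal D$. This description is exact for linear regression and linear soft-max classification, and approximate for non-linear networks. The original theorems and ours concern the iterates~\eqref{eq:iter}.

\section{Convergence Theory for Self-Distillation}\label{sec:theory}

\subsection{Setup and assumptions}
As in~\cite{spa}, the functions $f$ and $f_\xi$ are differentiable, $\E[\nabla f_\xi(x)]=\nabla f(x)$, and $f$ attains its minimum $f^*$ at a point $x^*$. We write
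\[
\Delta(x)\eqdef f(x)-f^*,\qquad \sigma_*^2\eqdef\E\|\nabla f_\xi(x^*)\|^2<\infty.
\]
The constants $\mu$, $\cL$ and $L$ below are positive.

\begin{assumption}[Strong quasi-convexity]\label{asm:sqc}
For all $x$, $\ \ip{\nabla f(x)}{x-x^*}\ge\Delta(x)+\frac{\mu}{2}\|x-x^*\|^2$.
\end{assumption}

\begin{assumption}[Polyak-\L{}ojasiewicz condition]\label{asm:pl}
For all $x$, $\ \|\nabla f(x)\|^2\ge2\mu\Delta(x)$.
\end{assumption}

\begin{assumption}[Expected smoothness]\label{asm:es}
For all $x$, $\ \E\|\nabla f_\xi(x)-\nabla f_\xi(x^*)\|^2\le2\cL\Delta(x)$.
\end{assumption}

Following~\cite{spa}, $L$ is the smoothness constant of $f$. We need it only in Theorem~\ref{thm:pl}.

\subsection{Partial Variance Reduction}

\begin{theorem}[See Appendix~\ref{apx:proofs}]\label{thm:sqc}
Suppose that Assumptions~\ref{asm:sqc} and~\ref{asm:es} hold and $0<\gamma\le\frac{1}{8\cL}$. For all $\theta$, $\lambda$ and $t$,
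\begin{equation}\label{eq:rate1}
\E\|x^t-x^*\|^2\le(1-\gamma\mu)^t\|x^0-x^*\|^2+(1-\lambda)^2\,\frac{2\gamma\sigma_*^2}{\mu}+\lambda^2\,\frac{6\|\nabla f(\theta)\|^2}{\mu^2}.
\end{equation}
In particular, there is a weight $\lambda\in[0,1]$, independent of $t$ and $x^0$, such that
\begin{equation}\label{eq:min1}
\E\|x^t-x^*\|^2\le(1-\gamma\mu)^t\|x^0-x^*\|^2+\frac{2\sigma_*^2}{\mu}\min\Bigl(\gamma,\ \frac{6\cL}{\mu\sigma_*^2}\bigl(f(\theta)-f^*\bigr)\Bigr).
\end{equation}
\end{theorem}

\begin{theorem}[See Appendix~\ref{apx:proofs}]\label{thm:pl}
Suppose that $f$ is $L$-smooth, Assumptions~\ref{asm:pl} and~\ref{asm:es} hold, and $0<\gamma\le\frac{\mu}{4L\cL}$. For all $\theta$, $\lambda$ and $t$,
\begin{equation}\label{eq:rate2}
\E[f(x^t)-f^*]\le(1-\gamma\mu)^t\bigl(f(x^0)-f^*\bigr)+(1-\lambda)^2\,\frac{\gamma L\sigma_*^2}{\mu}+\lambda^2\,\frac{3\|\nabla f(\theta)\|^2}{\mu}.
\end{equation}
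In particular, there is a weight $\lambda\in[0,1]$, independent of $t$ and $x^0$, such that
\begin{equation}\label{eq:min2}
\E[f(x^t)-f^*]\le(1-\gamma\mu)^t\bigl(f(x^0)-f^*\bigr)+\frac{L\sigma_*^2}{\mu}\min\Bigl(\gamma,\ \frac{6}{\sigma_*^2}\bigl(f(\theta)-f^*\bigr)\Bigr).
\end{equation}
\end{theorem}

The bounds~\eqref{eq:min1} and~\eqref{eq:min2} are Theorems~1 and~2 of~\cite{spa}, with the term $\cO(f(\theta)-f^*)$ made explicit. If $\sigma_*=0$, their last terms are read as zero.

\begin{proof}[Proof overview]
One argument proves both theorems.

\emph{Part 1 (Common potential).} Take $V(x)=\frac{\mu}{2}\|x-x^*\|^2$ or $V=\Delta$. To first order, a gradient step lowers $V$ by $\gamma P$, where $P=\ip{\nabla V}{\nabla f}$. In both settings, $P$ dominates every error term that depends on the student.

\emph{Part 2 (One step).} Of the decrease $\gamma P$, the student's error in~\eqref{eq:split} uses $3/8$ and the bias uses $1/8$. The remaining half gives the contraction factor $1-\gamma\mu$.
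\end{proof}

We add three comments, none of which is needed for the proof.

$\bullet$ {\bf The distillation weight.} With $M=\mu$ in Theorem~\ref{thm:sqc} and $M=L$ in Theorem~\ref{thm:pl}, we use
\begin{equation}\label{eq:weight}
\lambda=\frac{\gamma M\sigma_*^2}{\gamma M\sigma_*^2+3\|\nabla f(\theta)\|^2}\qquad(\lambda=0\text{ if }\sigma_*=0).
\end{equation}
This weight always lies in $[0,1]$, and it grows as the teacher's gradient shrinks. The weight $\lambda_*$ of~\cite{spa} depends on the joint distribution of $\nabla f_\xi(x^*)$ and $\nabla f_\xi(\theta)$. Our argument covers that choice too (Appendix~\ref{apx:weight}).

$\bullet$ {\bf The hidden constant.} The statements in~\cite{spa} leave the constant in $\cO(\cdot)$ unspecified. Their proofs give teacher-dependent values, which tend to $(2\gamma\cL+8L/\mu)/\sigma_*^2$ and $(2\gamma\cL+2)/\sigma_*^2$ as $\theta\to x^*$. For $L$-smooth $f$, inequality~\eqref{eq:smooth} below lets us replace $\cL$ by $L$ in~\eqref{eq:min1}. Our constants are then $6L/(\mu\sigma_*^2)$ and $6/\sigma_*^2$. They have the same order and do not depend on the teacher.

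$\bullet$ {\bf Tightness.} For a one-dimensional quadratic, the neighborhoods in~\eqref{eq:rate1} and~\eqref{eq:rate2} are within a factor of six of the true limiting error, for every weight and teacher. The same example shows that the factor $1/\sigma_*^2$ in the hidden constant is necessary (Appendix~\ref{apx:example}).

\section{Discussion and Future Work}

Partial variance reduction comes down to a trade: distillation multiplies the noise term of SGD by $(1-\lambda)^2$ and adds $\lambda^2$ times the teacher's error. The weight~\eqref{eq:weight} balances the two using only $\sigma_*^2$, $\|\nabla f(\theta)\|^2$ and $\gamma M$. It would be interesting to know whether the guarantees survive when these quantities are estimated during training.

\appendix
\part*{Appendix}

\section{Basic Facts and Inequalities}

$\bullet$ Since $\frac12+\frac13+\frac16=1$, convexity of the squared norm gives
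\begin{equation}\label{eq:three}
\|a+b+c\|^2\le2\|a\|^2+3\|b\|^2+6\|c\|^2.
\end{equation}
We also use Young's inequality in the form $\ip{a}{b}\le\frac18\|a\|^2+2\|b\|^2$.

$\bullet$ Since $\E[D_\xi(x)]=\nabla f(x)$, Jensen's inequality and Assumption~\ref{asm:es} give
\begin{equation}\label{eq:grad}
\|\nabla f(x)\|^2\le2\cL\Delta(x).
\end{equation}

$\bullet$ An $L$-smooth function satisfies $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2$. Taking $y=x-\nabla f(x)/L$ and using $f(y)\ge f^*$ gives
\begin{equation}\label{eq:smooth}
\|\nabla f(x)\|^2\le2L\Delta(x).
\end{equation}

\section{Proofs for Section~\ref{sec:theory}}\label{apx:proofs}

We may assume that $f$ is not constant: otherwise Assumption~\ref{asm:sqc} fails and Theorem~\ref{thm:pl} is trivial.

\subsection{A common potential}

For Theorem~\ref{thm:sqc}, set $V(x)\eqdef\frac{\mu}{2}\|x-x^*\|^2$ and $M\eqdef\mu$. For Theorem~\ref{thm:pl}, set $V\eqdef\Delta$ and $M\eqdef L$. In both cases $V$ is $M$-smooth. Let $P(x)\eqdef\ip{\nabla V(x)}{\nabla f(x)}$.

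\begin{lemma}\label{lem:potential}
Under the hypotheses of either theorem, at every point of $\R^d$,
\[
2\mu V\le\|\nabla V\|^2\le P\le\|\nabla f\|^2
\qquad\text{and}\qquad
8\gamma M\cL\,\Delta\le P.
\]
\end{lemma}

\begin{proof}
For Theorem~\ref{thm:pl}, we have $\|\nabla V\|^2=P=\|\nabla f\|^2\ge2\mu\Delta\ge8\gamma L\cL\Delta$, which contains all the claims.

For Theorem~\ref{thm:sqc}, fix $x$ and let $h=x-x^*$. By Assumption~\ref{asm:sqc}, for $s>0$,
\[
\frac{d}{ds}\,\frac{\Delta(x^*+sh)}{s}=\frac{\ip{\nabla f(x^*+sh)}{sh}-\Delta(x^*+sh)}{s^2}\ge V(x).
\]
The function being differentiated is non-negative on $(0,1]$, so its value at $s=1$ satisfies $\Delta(x)\ge V(x)$. Assumption~\ref{asm:sqc} says that $P\ge\mu(\Delta+V)$. Hence $P\ge2\mu V=\|\nabla V\|^2$ and $P\ge\mu\Delta\ge8\gamma\mu\cL\Delta$. Finally, $2P\le\|\nabla V\|^2+\|\nabla f\|^2\le P+\|\nabla f\|^2$.
\end{proof}

At a point with $\Delta>0$, the lemma and~\eqref{eq:grad} give $\gamma M\le\frac14$. Also $\mu\le M$, which in the second setting follows from Assumption~\ref{asm:pl} and~\eqref{eq:smooth}. Thus $0<1-\gamma\mu<1$.

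\subsection{Proof of Theorems~\ref{thm:sqc} and~\ref{thm:pl}}\label{apx:main}

Put $A\eqdef\gamma M\sigma_*^2$ and $B\eqdef3\|\nabla f(\theta)\|^2$. Fix $x$ and let $g\eqdef\nabla f_\xi(x)-\lambda\nabla f_\xi(\theta)$. Apply~\eqref{eq:three} to the splitting~\eqref{eq:split}, and use Assumption~\ref{asm:es} and then Lemma~\ref{lem:potential}, each at $x$ and at $\theta$:
\begin{align}
\frac{\gamma M}{2}\,\E\|g\|^2
&\le(1-\lambda)^2A+3\gamma M\cL\Delta(x)+6\lambda^2\gamma M\cL\Delta(\theta)\notag\\
&\le(1-\lambda)^2A+\tfrac38P(x)+\tfrac34\lambda^2\|\nabla f(\theta)\|^2.\label{eq:noise}
\end{align}
Young's inequality and $\|\nabla V\|^2\le P$ bound the bias:
\begin{equation}\label{eq:bias}
\ip{\nabla V(x)}{\lambda\nabla f(\theta)}\le\tfrac18P(x)+2\lambda^2\|\nabla f(\theta)\|^2.
\end{equation}
Since $V$ is $M$-smooth, $\E[g]=\nabla f(x)-\lambda\nabla f(\theta)$ and $P\ge2\mu V$, these two bounds give
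\begin{align*}
\E\,V(x-\gamma g)
&\le V(x)-\gamma P(x)+\gamma\ip{\nabla V(x)}{\lambda\nabla f(\theta)}+\frac{\gamma^2M}{2}\,\E\|g\|^2\\
&\le V(x)-\frac{\gamma}{2}P(x)+\gamma\bigl[(1-\lambda)^2A+\lambda^2B\bigr]\\
&\le(1-\gamma\mu)V(x)+\gamma\bigl[(1-\lambda)^2A+\lambda^2B\bigr].
\end{align*}
Apply this conditionally on each iterate and sum the geometric series:
\[
\E\,V(x^t)\le(1-\gamma\mu)^tV(x^0)+\frac{(1-\lambda)^2A+\lambda^2B}{\mu}.
\]
In the second setting this is~\eqref{eq:rate2}. In the first, it is~\eqref{eq:rate1} after multiplication by $2/\mu$.

If $\sigma_*=0$, take $\lambda=0$. Otherwise take $\lambda=A/(A+B)$, for which
\[
(1-\lambda)^2A+\lambda^2B=\frac{AB}{A+B}\le\min(A,B).
\]
Now~\eqref{eq:grad} gives $B\le6\cL\Delta(\theta)$ and hence~\eqref{eq:min1}, while~\eqref{eq:smooth} gives $B\le6L\Delta(\theta)$ and hence~\eqref{eq:min2}. \qed

\section{Proofs of the Additional Claims}

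\subsection{The original weight}\label{apx:weight}

Let $G\eqdef\|\nabla f(\theta)\|^2$ and $S(\lambda)\eqdef\E\|\nabla f_\xi(x^*)-\lambda\nabla f_\xi(\theta)\|^2$. The proofs in~\cite{spa} use the minimizer $\lambda_*$ of $N(\lambda)\eqdef\lambda^2G+c\gamma S(\lambda)$, with $c=\mu/4$ and $c=L$, respectively. In both cases $1\le M/c\le4$.

Keeping the first and third terms of~\eqref{eq:split} together, we may replace~\eqref{eq:noise} by $\frac{\gamma M}{2}\E\|g\|^2\le\gamma MS(\lambda)+\frac14P(x)$. The computation in Appendix~\ref{apx:main} then gives the neighborhood $R(\lambda)/\mu$, where
\[
R(\lambda)\eqdef\gamma MS(\lambda)+2\lambda^2G\le\frac Mc\bigl(N(\lambda)+\lambda^2G\bigr)\le8N(\lambda).
\]
The quadratic $N$ has leading coefficient at least $G$, so $N(\lambda_*)+\lambda_*^2G\le N(0)=c\gamma\sigma_*^2$. Moreover, $N(\lambda_*)\le N(1)\le\frac52\cL\Delta(\theta)$ by Assumption~\ref{asm:es}, \eqref{eq:grad} and $c\gamma\le\frac14$. Therefore
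\[
R(\lambda_*)\le\min\bigl(\gamma M\sigma_*^2,\ 20\cL\Delta(\theta)\bigr).
\]
So~\eqref{eq:min1} and~\eqref{eq:min2} also hold for $\lambda_*$, with a different constant in front of $f(\theta)-f^*$.

\subsection{A matching example}\label{apx:example}

Let $d=1$ and $f_\xi(x)=\frac{\mu}{2}x^2+\xi x$, where $\xi=\pm\sigma_*$ with equal probability and $\sigma_*>0$. All three assumptions hold with $x^*=0$ and $L=\cL=\mu$, and the bounds~\eqref{eq:rate1} and~\eqref{eq:rate2} agree up to the scaling $\mu/2$. The iteration reads
\[
x^{t+1}-\lambda\theta=(1-\gamma\mu)(x^t-\lambda\theta)-\gamma(1-\lambda)\xi_t,
\]
and consequently
\[
\lim_{t\to\infty}\E|x^t|^2=(1-\lambda)^2\frac{\gamma\sigma_*^2}{\mu(2-\gamma\mu)}+\lambda^2\theta^2.
\]
As $\theta^2=|f'(\theta)|^2/\mu^2$, this is at least one sixth of the neighborhood in~\eqref{eq:rate1}. When $\theta\to0$, its minimum over $\lambda$ is asymptotic to $\theta^2=2\Delta(\theta)/\mu$. Hence a neighborhood $\frac{2\sigma_*^2}{\mu}\min(\gamma,C\Delta(\theta))$ can be valid for all teachers only if $C\ge1/\sigma_*^2$.

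\section{Limitations}

\begin{itemize}
\item We treat the main result of~\cite{spa}, namely its Theorems~1 and~2. We do not revisit the extensions to bias-corrected or compressed iterates.
\item The analysis applies to the iteration~\eqref{eq:iter}, which only approximates distillation for non-linear networks.
\end{itemize}

\end{document}
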